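# Near-Minimum Transversals in Posi-modular Systems: Counting, Sampling and Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

For set functions $f,d$ on an $n$-element set $V$, call $R\subseteq V$ a transversal if $f(X)\ge d(X)$ for every $X$ disjoint from $R$. When $f$ is posi-modular and $d$ is modulotone, the minimum size $\tau$ of a transversal is known to be computable with polynomially many feasibility tests. We show that the same tests suffice to count and sample transversals approximately.

There is a fully polynomial randomized approximation scheme (FPRAS) for the number of all transversals and, for each fixed $\delta>0$, for the number of any prescribed size $k\ge(1+\delta)\tau$. If elements are selected independently, each with probability at least $p$, the probability of obtaining a transversal can be approximated in time polynomial in $n$ and $1/p$. The slack $\delta\tau$ cannot be reduced to $\tau^{1-\delta}$ unless NP = RP. In the oracle model, the exponent in our time bound $n^{O(1/\delta)}$ is optimal up to a constant factor.

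For posi-modular $f$ with an oracle for the connectivity between an element and a set, we also give deterministic polynomial-time approximation schemes. One places $k$ sources to maximize a sum of arbitrary nonnegative nondecreasing functions of the connectivities. Another solves facility location with opening costs of bounded ratio. For source location in undirected graphs and hypergraphs, both feasibility and connectivity are computed by maximum flows.

## 1 Introduction

Let $f,d:2^V\to\mathbb R$ satisfy $f(\emptyset)\ge d(\emptyset)$. We study the sets $R\subseteq V$ such that

$$f(X)\ge d(X)\quad\text{for all }X\subseteq V-R. \tag{1}$$

If $f$ is the cut function of a network, (1) says that servers placed at $R$ give every client its required edge-connectivity. Sakashita, Makino, Nagamochi and Fujishige [19] proved that, for posi-modular $f$ and modulotone $d$, these sets are the transversals of a tree hypergraph. A smallest one can therefore be found with polynomially many tests of (1) [9, 19].

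The model was motivated by network reliability, where a smallest solution answers only one question. Servers fail, so one wants the probability that the surviving ones satisfy (1). Budgets fall short, so one wants the best service that $k$ servers can give. For general hypergraphs, these questions contain counting vertex covers and maximum coverage. We show that both have approximation schemes in posi-modular systems, given oracles for feasibility and for connectivity respectively.

In particular, we obtain the following for undirected graphs and hypergraphs with arbitrary capacities and demands. To our knowledge, none of these problems had an approximation scheme before.

1. An FPRAS for the number of solutions of the source location problem or the external network problem, in total or of a given size at least $1+\delta$ times the optimum, for fixed $\delta>0$.
2. An FPRAS for the probability that all demands are met, when each vertex independently holds a working server with at least inverse-polynomial probability.
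3. A polynomial-time approximation scheme (PTAS) for placing $k$ sources to maximize any sum of nonnegative nondecreasing functions of the clients' connectivities.
4. A PTAS for the minimum-cost source location and external network problems when the ratio between costs is bounded.

For item 3, the best earlier guarantee that we know is $1-1/e$, from the greedy algorithm [16], and it needs a submodular objective. The number of satisfied clients, for example, is not submodular. For source location with cost ratio $\rho$, the known ratios are $\rho$ (from the unit-cost optimum [2]), logarithmic in the total demand [18], and linear in the largest demand [12]. Transversals can be counted exactly in explicitly given $\beta$-acyclic hypergraphs [5], a proper subclass of tree hypergraphs. Our hypergraphs are implicit and may have exponentially many hyperedges.

We also prove that the restriction on the size in item 1 is nearly best possible. Minimum transversals are easy to find, but counting them approximately is hard, and it stays hard with $\tau^{1-\delta}$ additional elements.

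Our estimator is a form of the divide-and-conquer sequential Monte Carlo method of Lindsten et al. [14]; see also [13]. Variance bounds of a similar product form were proved in other settings in [6, 20], and samples are reused along a recursion in the counting algorithms of [3, 8]. Our exchange argument follows the separator analysis of local search [15]. Counting near-extremal objects through the ratios of consecutive coefficients goes back to Jerrum and Sinclair [11].

Two ingredients are specific to our setting. First, selecting a single vertex of the underlying tree both improves a partial solution and makes its branches independent, which bounds the variance regardless of depth and degrees. Second, the tree need not be known. An adequate substitute is learned, in the manner of Angluin [1], from at most $\binom n2$ counterexamples. So we do not need submodularity to construct the tree, as [19] does.

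Section 2 gives definitions and states the main theorems. Section 3 proves the lower bounds. Section 4 develops the structure of posi-modular systems, and Section 5 presents the algorithms. Section 6 treats applications, and Section 7 lists remaining questions.

## 2 Preliminaries

### 2.1 Hypergraphs

Let $n=|V|\ge2$, and let $\mathcal E$ be a family of nonempty subsets of $V$. A *transversal* is a set meeting every member of $\mathcal E$. We write $\tau$ for the minimum size of a transversal and $a_k$ for the number of transversals of size $k$. A *transversal oracle* tells whether a given set is a transversal.

The family $\mathcal E$ is a *tree hypergraph* if all its members are connected in some tree on $V$, called a *basic tree*.

**Theorem 1** (Bárász, Becker and Frank [4]). *A basic tree of an explicitly listed tree hypergraph can be computed in polynomial time.*

### 2.2 Transversals over set functions

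A function $f$ is *posi-modular* if $f(X)+f(Y)\ge f(X-Y)+f(Y-X)$ for all $X,Y\subseteq V$. A function $d$ is *modulotone* if every nonempty $X$ contains some $v$ such that $v\in Y\subseteq X$ implies $d(Y)\ge d(X)$.

Let $\mathcal W(f,d)$ consist of the minimal sets $X$ with $f(X)<d(X)$. Its transversals are the sets satisfying (1). A set $X\ni v$ is *$v$-solid* if $f(X)<f(Y)$ whenever $v\in Y\subsetneq X$. Let $\mathcal S(f)$ consist of the sets that are $v$-solid for some $v$.

**Theorem 2** (Sakashita et al. [19]). *If $f$ is posi-modular, then $\mathcal S(f)$ is a tree hypergraph, and it contains $\mathcal W(f,d)$ for every modulotone $d$. Conversely, the minimal members of any tree hypergraph form $\mathcal W(f,d)$ for some posi-modular $f$ and modulotone $d$.*

An *$\varepsilon$-estimate* of $Z$ is a random number lying in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ with probability at least $3/4$. Taking medians raises this probability as usual. An *$\varepsilon$-sample* from a distribution is a random object whose law is within total variation distance $\varepsilon$ of it. Throughout, $0<\varepsilon\le1$. Running times count oracle calls, arithmetic operations, and draws from explicit rational distributions.

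Our first main result is the following.

**Theorem 3.** *Let a tree hypergraph be given only by a transversal oracle. For example, it may be $\mathcal W(f,d)$ with $f$ posi-modular and $d$ modulotone.*

*(a) Let a random set contain each $v$ independently with a given rational probability $p_v\ge p>0$. In time $\mathrm{poly}(n,1/p,1/\varepsilon)$ we can obtain an $\varepsilon$-estimate of the probability that it is a transversal, and an $\varepsilon$-sample from its law conditioned on this event. With $p_v=1/2$, this is an FPRAS for the number of transversals.*

*(b) Let $0<\delta\le1$ and $(1+\delta)\tau\le k\le n$. In time $n^{O(1/\delta)}\mathrm{poly}(1/\varepsilon)$ we can obtain an $\varepsilon$-estimate of $a_k$, and an $\varepsilon$-sample from the uniform distribution on transversals of size $k$.*

Define the *connectivity* between $v$ and $R$ by

$$\lambda(v,R)=\min\{f(X)\mid v\in X\subseteq V-R\},$$

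with $\lambda(v,R)=\infty$ for $v\in R$. Give each $v$ a nondecreasing *profit* $\beta_v:\mathbb R\cup\{\infty\}\to\mathbb Q_+$ and a nonincreasing *loss* $\varphi_v:\mathbb R\cup\{\infty\}\to\mathbb Q_+\cup\{\infty\}$ with $\varphi_v(\infty)=0$. Put

$$\beta(R)=\sum_{v\in V}\beta_v(\lambda(v,R)),\qquad \varphi(R)=\sum_{v\in V}\varphi_v(\lambda(v,R)).$$

**Theorem 4.** *Let $f$ be posi-modular, let $\lambda$, $\beta_v$ and $\varphi_v$ be given by oracles, and let $0\le k\le n$. The following can be found deterministically.*

*(a) In time $n^{O(1/\varepsilon)}$, a set $R$ with $|R|\le k$ and $\beta(R)\ge(1-\varepsilon)\max_{|R^*|\le k}\beta(R^*)$.*

*(b) In time $n^{1/\varepsilon+O(1)}$, a set $R$ with $|R|\le(1+\varepsilon)k$ and $\varphi(R)\le\min_{|R^*|\le k}\varphi(R^*)$.*

*(c) For rational costs $c:V\to[1,\rho]$, in time $n^{\rho/\varepsilon+O(1)}$, a set minimizing $c(R)+\varphi(R)$ within a factor $1+\varepsilon$. The same bounds hold for a minimum-cost transversal of a tree hypergraph given by a transversal oracle.*

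## 3 Lower Bounds

This section shows that the main theorems leave little room for improvement. In the *source location problem*, $f$ is the cut function of an undirected graph, each vertex has a demand $r(v)\ge0$, and $R$ is a transversal if $\lambda(v,R)\ge r(v)$ for all $v$.

Given nonempty subsets $F_1,\dots,F_t$ of a set $Y$, define a multigraph $G_0$ on $Y\cup\{x_1,\dots,x_t,z,s\}$ as follows.

- For each pair $(j,y)$ with $y\in F_j$, add the edges $x_jy$, $x_js$ and $yz$.
- For each $j$, add two edges $zx_j$ and one edge $zs$.

Let $L=t+\sum_j|F_j|$.

**Lemma 5.** *In $G_0$, if $s\in R$ and $z\notin R$, then*

$$\lambda(z,R)=L+2\,|\{j\mid R\cap(F_j\cup\{x_j\})\neq\emptyset\}|.$$

*Moreover, each $y\in Y$ is joined to $s$ by $\deg(y)$ edge-disjoint paths.*

**Proof.** Let $z\in X$ and $s\notin X$. The three edges of a pair $(j,y)$ contribute 3 to the cut of $X$ if $x_j\in X$ and $y\notin X$, and 1 otherwise. So the cut has size

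$$L+2|\{j\mid x_j\notin X\}|+2|\{(j,y)\mid x_j\in X,\ y\in F_j-X\}|.$$

If $X$ avoids $R$, every $j$ counted in the lemma contributes at least 2 to the last two terms. Equality is attained when $X$ consists of $z$, $Y-R$, and the $x_j$ for the remaining $j$. For the second claim, use the paths $yx_js$ and $yzs$. ∎

**Theorem 6.** *Fix $0<\delta<1$. Unless NP = RP, no randomized polynomial-time algorithm computes a $\frac12$-estimate of $a_k$ for $k=\tau+\lfloor\tau^{1-\delta}\rfloor$. This holds for source location in undirected graphs with polynomially bounded integer capacities and demands.*

**Proof.** Let $F_1,\dots,F_t$ be the edges of a graph on $Y$, let $m=|Y|$, and let $I$ be its number of vertex covers. There is no FPRAS for $I$ unless NP = RP [7].

Give every edge of $G_0$ capacity $m$, and attach to each $y\in Y$ a new vertex $y'$ by an edge of capacity 1. Let $r(s)$ exceed the total capacity by one, and put

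$$r(z)=m(L+2t),\qquad r(y)=m\deg_{G_0}(y)+1\quad(y\in Y).$$

All other demands are zero. The new edges add at most $m$ to any cut. By Lemma 5, $R$ is a transversal exactly when

- $s\in R$,
- $R$ meets every pair $\{y,y'\}$, and
- $z\in R$ or $R$ meets every $F_j\cup\{x_j\}$.

So the minimum transversals have size $m+1$, and there are exactly $I$ of them.

Let $n_0$ be the number of vertices of this instance, and take $M$ disjoint copies. Then $n=Mn_0$, $\tau=M(m+1)\le n/2$, and $j:=\lfloor\tau^{1-\delta}\rfloor\le M^{1-\delta}n_0$. Each minimum transversal extends to a transversal of size $k=\tau+j$, and each $k$-set contains at most $n^j$ minimum transversals. Also, a transversal of size $k$ is minimum in all but at most $j$ copies. Hence

$$n^{-j}I^M\le a_k\le(M2^{n_0})^jI^M .$$

If $\hat a$ is within a factor 2 of $a_k$, then

$$|\ln(\hat a^{1/M}/I)|=O\big(n_0(n_0+\ln M)M^{-\delta}\big).$$

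This is at most $\varepsilon/2$ for some $M$ polynomial in $n_0/\varepsilon$, which would give an FPRAS for $I$. ∎

If all $p_v$ equal $p\le1/2$, the probability in Theorem 3(a), divided by $p^\tau(1-p)^{n-\tau}$, lies between $a_\tau$ and $a_\tau+2^{n+1}p$. A single copy of the above instance therefore shows that $1/p$ cannot be replaced by $\log(1/p)$ in the time bound, unless NP = RP.

**Theorem 7.** *Fix a positive integer $h$ and let $\delta=1/(4h)$. Computing a $\frac12$-estimate of $a_k$ for $k=(1+\delta)\tau$ requires $\Omega(n^{1/(16\delta)})$ calls to the transversal oracle, even for $\mathcal W(f,d)$ with $f$ posi-modular and $d$ modulotone.*

**Proof.** Let $q$ be a large integer. A *block* consists of a vertex $z$ and $2h$ disjoint sets $Z_i=\{t_i\}\cup Y_i$ with $|Y_i|=q^4$. Its hyperedges are the $Z_i$ and the sets

$$E(J,y)=\{z\}\cup\bigcup_{i\in J}(Z_i-\{y_i\}),\qquad |J|=h,\ y_i\in Y_i .$$

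The edges $zt_i$ and $t_iy$ $(y\in Y_i)$ form a basic tree.

Let $\mathcal E$ be the disjoint union of two blocks. In the second block, choose independent uniformly random sets $H_i\subseteq Y_i$ of size $q^3$. Obtain $\mathcal E'$ by deleting each $E(J,y)$ of that block with $y_i\in H_i$ for all $i\in J$. Both are tree hypergraphs with $\tau=4h$ and $n=\Theta(q^4)$, so Theorem 2 realizes them as systems. Here $k=4h+1$.

A transversal of $\mathcal E$ of size $k$ has only $2h$ elements in one of the blocks, one in each $Z_i$. At most $h-1$ of these lie in the sets $Y_i$. Thus

$$a_k(\mathcal E)=O(q^{4(h-1)}q^{4(2h+1)})=O(q^{12h}).$$

For $\mathcal E'$ we may take $z$ and one element of each $Y_i$ in the first block, and one element of each $H_i$ in the second. Thus $a_k(\mathcal E')\ge q^{14h}$.

Run an algorithm on both inputs with the same random choices. Its outputs must differ with probability at least $1/2$. For a set $R$ queried in the run on $\mathcal E$, the answers differ only if $R$ misses a hyperedge of $\mathcal E$ and all hyperedges that it misses were deleted. This has probability at most $q^{-h}$. Hence at least $q^h/2=\Omega(n^{h/4})$ queries are needed. ∎

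**Proposition 8.** *Maximizing $\beta(R)$ under a cardinality bound is NP-hard for undirected graphs and threshold profits. Under the Strong Exponential Time Hypothesis, it has no $(1-\varepsilon)$-approximation in time $O(n^{1/\varepsilon-5})$ for any integer $1/\varepsilon\ge7$.*

**Proof.** Let the $F_j$ be the closed neighborhoods of a graph on $Y$, so that $G_0$ has $2|Y|+2$ vertices. Let $s$ earn 2, and each $y\in Y$ earn 1, when its connectivity exceeds its degree, that is, when it is selected. Let $z$ earn 1 when $\lambda(z,R)\ge L+2t$. Other vertices earn nothing.

With $k+1$ sources, where $k\le|Y|$, Lemma 5 shows that the optimum is $k+3$ if there is a dominating set of size $k$, and at most $k+2$ otherwise. Taking $\varepsilon=1/(k+4)$ distinguishes the two cases. Under the hypothesis, this cannot be done in time $O(|Y|^{k-1})$ for any $k\ge3$ [17]. ∎

## 4 Posi-modular Systems

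### 4.1 Tree weights

Let $T$ be a tree on $V$. Two disjoint sets are *$T$-separated* if no edge of $T$ joins them. A function $\omega:2^V\to[0,1]$ with $\omega(\emptyset)=1$ is a *$T$-weight* if, for all disjoint $X$ and $Y$,

$$\omega(X\cup Y)\le\omega(X)\omega(Y),\quad\text{with equality if $X,Y$ are $T$-separated.} \tag{2}$$

In particular, $\omega$ is nonincreasing. Its argument will be the set of unselected elements.

A function $\Phi:2^V\to[0,\infty]$ is a *$T$-penalty* if $2^{-\Phi}$ is a $T$-weight. We say *tree weight* and *tree penalty* when $T$ is unspecified.

**Lemma 9.** *(i) Let $T$ be basic for $\mathcal E$. Put $\omega(X)=1$ if $V-X$ is a transversal, and $\omega(X)=0$ otherwise. Then $\omega$ is a $T$-weight.*

*(ii) Let $f$ be posi-modular and let $T$ be basic for $\mathcal S(f)$. For $v\notin R$, the minimum defining $\lambda(v,R)$ is attained within the component of $T-R$ containing $v$. Moreover, $\Phi(X)=\varphi(V-X)$ is a $T$-penalty.*

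**Proof.** (i) The inequality is clear. A hyperedge contained in the union of two $T$-separated sets lies in one of them, which gives equality.

(ii) An inclusion-minimal minimizer is $v$-solid, hence connected in $T$. For disjoint $X,Y$ and $v\in X$, we have $\lambda(v,V-(X\cup Y))\le\lambda(v,V-X)$. By the first claim, equality holds if $X,Y$ are $T$-separated. Apply $\varphi_v$, do the same for $v\in Y$, and sum. ∎

### 4.2 Exchanging sources

We use a standard form of tree partition.

**Lemma 10.** *Let $T$ be a tree on $V$, let $Q\subseteq V$, and let $b\ge2$ be an integer. There are a partition $P_1,\dots,P_t$ of $V$ and sets $\partial_1,\dots,\partial_t\subseteq V$ such that*

*(i) each edge of $T$ with exactly one end in $P_i$ has an end in $\partial_i$;*

*(ii) $|(Q\cap P_i)\cup\partial_i|\le2b$ for each $i$;*

*(iii) $\sum_i|\partial_i|\le2|Q|/(b-1)$.*

**Proof.** Root $T$ and mark the elements of $Q$. While some vertex has at least $b$ marked proper descendants in the current tree, take a lowest such vertex $w_i$. The subtree at each child of $w_i$ has at most $b$ marks, so some union $P_i$ of these subtrees has between $b$ and $2b-1$ marks. Delete $P_i$ and mark $w_i$. The tree left at the end is $P_t$, and it has at most $b$ marks.

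Let $\partial_i$ consist of the vertices $w_j$ lying in $P_i$, together with $w_i$ if $i<t$. An edge between $P_i$ and $P_j$ with $i<j$ has the end $w_i\in\partial_i\cap\partial_j$, which proves (i). No vertex is marked after its deletion, which proves (ii). Each step lowers the number of marks in the current tree by at least $b-1$. Hence $\sum_i|\partial_i|\le2(t-1)\le2|Q|/(b-1)$. ∎

**Lemma 11.** *Let $0<\delta\le1$ and $b=\lfloor6/\delta\rfloor+2$. Every tree hypergraph satisfies*

$$a_{j+1}\le(n+1)^{2b}a_j\qquad\text{for all }j\ge(1+\delta)\tau .$$

**Proof.** Let $R$ be a transversal of size $j+1$ and $R^*$ a minimum transversal. Apply Lemma 10 to a basic tree with $Q=R\cup R^*$, and put

$$R_i=(R-P_i)\cup(R^*\cap P_i)\cup\partial_i .$$

A hyperedge disjoint from $P_i$ meets $R-P_i$, and one contained in $P_i$ meets $R^*\cap P_i$. Any other hyperedge contains a tree edge leaving $P_i$, so it meets $\partial_i$. Thus each $R_i$ is a transversal.

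From $|R|\ge(1+\delta)\tau$ we get $|R|-\tau\ge\frac{\delta}{2+\delta}(|R|+\tau)\ge\frac\delta3(|R|+\tau)$. Since $b-1>6/\delta$,

$$\sum_i(|R_i|-|R|)\le\tau-|R|+\frac{2(|R|+\tau)}{b-1}<0 .$$

So some $R_i$ is smaller than $R$. By (ii), it differs from $R$ in at most $2b$ elements. Add back elements of $R-R_i$ until the size is $j$; this only reduces the difference. Each transversal of size $j$ arises in this way from at most $(n+1)^{2b}$ sets $R$. ∎

**Lemma 12.** *Let $f$ be posi-modular, let $|R|=k\ge1$, and let $m$ be an integer with $0\le m\le k/20$. Some $R'$ with $|R'|\le k-m$ satisfies $\beta(R')\ge(1-20m/k)\beta(R)$.*

**Proof.** Apply Lemma 10 to a basic tree $T$ for $\mathcal S(f)$, with $Q=R$ and $b=5$. The integers $|R\cap P_i|-|\partial_i|$ are at most 10 and sum to at least $k/2$. So they are positive for at least $k/20$ indices.

Among these indices, let $J$ consist of $m$ with the smallest values of $\sum_{v\in P_i}\beta_v(\lambda(v,R))$. The elements of $P=\bigcup_{i\in J}P_i$ earn at most $(20m/k)\beta(R)$ under $R$. Put $R'=(R-P)\cup\bigcup_{i\in J}\partial_i$, so that $|R'|\le k-m$.

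Let $v\notin P\cup R'$. By (i), the component of $T-R'$ containing $v$ avoids $P$, and therefore avoids $R$. Lemma 9(ii) gives $\lambda(v,R')\ge\lambda(v,R)$. The same inequality is trivial for $v\in R'$. Thus no element outside $P$ loses profit. ∎

### 4.3 Learning a tree

Let $\omega$ be a $T$-weight for an unknown tree $T$. For any tree $S$ on $V$, define

$$\omega_S(X)=\prod\{\omega(C)\mid C\text{ is a component of }S[X]\}.$$

By (2), $\omega\le\omega_S$. For disjoint $X,Y$, the components of $S[X]$ and $S[Y]$ refine those of $S[X\cup Y]$, and coincide with them when $X,Y$ are $S$-separated. So $\omega_S$ is an $S$-weight.

Call $X$ a *witness against $S$* if $\omega(X)<\omega_S(X)$.

**Lemma 13.** *Given an oracle for a tree weight $\omega$, there is a deterministic polynomial-time procedure that proposes a tree, and replaces it whenever it is handed a witness against it, such that at most $\binom n2$ replacements can occur.*

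**Proof.** We keep a list $\mathcal L$, initially empty, of nonempty sets that are connected in $T$. We propose a basic tree $S$ for $\mathcal L$, using Theorem 1.

Let $X$ be a witness, and let $C_1,\dots,C_t$ be the components of $S[X]$. For $Y\subseteq X$ put $\omega'(Y)=\prod_i\omega(Y\cap C_i)\ge\omega(Y)$, and call $Y$ *strict* if $\omega(Y)<\omega'(Y)$. Starting from $X$, delete single elements as long as the set stays strict, and let $Y$ be the result. It meets at least two of the $C_i$, so it is not connected in $S$.

We claim that $Y$ is connected in $T$. Otherwise it splits into nonempty $T$-separated sets $Y_1,Y_2$. Both $\omega$ and $\omega'$ are multiplicative on $T$-separated pairs, so one part, say $Y_1$, is strict. Take $y\in Y_2$. Since $\omega'(Y_2-\{y\})\ge\omega'(Y)>0$,

$$\omega(Y-\{y\})\le\omega(Y_1)\,\omega'(Y_2-\{y\})<\omega'(Y_1)\,\omega'(Y_2-\{y\})=\omega'(Y-\{y\}).$$

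So $y$ could have been deleted, a contradiction. We add $Y$ to $\mathcal L$.

A nonempty set $Y$ is connected in a tree exactly when the tree's incidence vector $x\in\mathbb R^{\binom V2}$ satisfies

$$\sum_{e\subseteq Y}x_e=|Y|-1 .$$

The affine space defined by these equations for $Y\in\mathcal L$ always contains the vector of $T$. Each new equation excludes the vector of the current $S$, which satisfied the earlier equations. So each replacement lowers the dimension. ∎

The procedure only compares products of values of $\omega$. It therefore works equally for tree penalties, with sums in place of products.

## 5 Approximation Schemes

### 5.1 Counting with a known tree

For $A\subseteq U\subseteq V$, let

$$\mu_U(A)=\prod_{v\in A}p_v\prod_{v\in U-A}(1-p_v),$$

where $p\le p_v\le1$. Fix $K\ge1$, and call $\chi:\mathbb Z_+\to\mathbb R_+$ *admissible* if $\chi(j)\le K\chi(j+1)$ for all $j$. Nonnegative multiples and shifts of admissible functions are admissible.

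Given a rational-valued tree weight $\omega$ and a rational-valued admissible $\psi$ with $\psi(n)>0$, put

$$Z=\sum_{R\subseteq V}\mu_V(R)\,\psi(|R|)\,\omega(V-R). \tag{3}$$

The term of $R=V$ is positive. Let $\pi$ be the distribution proportional to the terms of (3).

The algorithm replaces each $\mu_U$ by a random function $m:2^U\to\mathbb R_+$ of small support. We write $m(h)=\sum_Am(A)h(A)$.

**Algorithm CountTransversal**

**Input:** A rooted tree $T$, a $T$-weight $\omega$, the data in (3), and $0<\eta\le1$.

**Output:** A number $\hat Z$ and a set $\hat R$.

**Step 1.** Put $N:=\lceil2nK/(p\eta^2)\rceil$. At each vertex $v$ store the pair $(\{v\},\mu_{\{v\}})$.

**Step 2.** Process each edge $uu'$, where $u$ is the parent of $u'$, after all edges below $u'$. Let $(U,m)$ and $(U',m')$ be stored at $u$ and $u'$. For $B=A\cup A'$ with $A\subseteq U$ and $A'\subseteq U'$, put

$$\tilde m(B)=m(A)m'(A'),\qquad q(B)=\omega(U-A)\,\omega(U'-A'),$$

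and let $M_j=\sum_{|B|=j}\tilde m(B)q(B)$. Start with $m'':=0$. For each $j$ with $M_j>0$, independently draw $N$ sets of size $j$, choosing $B$ with probability $\tilde m(B)q(B)/M_j$. Each time $B$ is drawn, add $M_j/(Nq(B))$ to $m''(B)$. Store $(U\cup U',m'')$ at $u$.

**Step 3.** Let $(V,m)$ be stored at the root, and put $h_0(R)=\psi(|R|)\omega(V-R)$. Output $\hat Z=m(h_0)$ and a set $\hat R$ drawn with probabilities $m(R)h_0(R)/\hat Z$. If $\hat Z=0$, take $\hat R=V$. ∎

A *test function* on $U$ is a function of the form

$$h(A)=\chi(|A|)\,\omega((U-A)\cup Y)\qquad(A\subseteq U),$$

with $\chi$ admissible and $Y\subseteq V-U$. A random function $m$ on $2^U$ is *$\gamma$-good* if

- $\mathbf E\,m(A)=\mu_U(A)$ whenever $\omega(U-A)>0$, and
- $\mathbf E[m(h)m(g)]\le\gamma\,\mu_U(h)\mu_U(g)$ for all test functions $h,g$ on $U$.

**Lemma 14.** *In Step 2, if $m$ is $\gamma$-good and $m'$ is $\gamma'$-good, then $m''$ is $\gamma\gamma'(1+K/(pN))$-good.*

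**Proof.** Write $\mu=\mu_{U\cup U'}$. The functions $m$ and $m'$ come from disjoint parts of the computation, so they are independent.

If $q(B)>0$, then $\mathbf E[m''(B)\mid m,m']=\tilde m(B)$ and $\mathbf E\,\tilde m(B)=\mu(B)$. Since $\omega((U\cup U')-B)\le q(B)$, the first condition holds. We prove the second in three parts.

*The product.* Call a function $H$ on $2^{U\cup U'}$ a *double test function* if fixing $A'$ in $H(A\cup A')$ always gives a test function on $U$, and fixing $A$ always gives one on $U'$. For two such functions $H,G$, the hypothesis on $m$ gives

$$
\begin{aligned}
\mathbf E[\tilde m(H)\tilde m(G)\mid m']
&\le\gamma\sum_{A',C'\subseteq U'}m'(A')m'(C')\,\mu_U(H(\cdot\cup A'))\,\mu_U(G(\cdot\cup C'))\\
&=\gamma\sum_{A,C\subseteq U}\mu_U(A)\mu_U(C)\,m'(H(A\cup\cdot))\,m'(G(C\cup\cdot)).
\end{aligned}
$$

The hypothesis on $m'$ now yields

$$\mathbf E[\tilde m(H)\tilde m(G)]\le\gamma\gamma'\mu(H)\mu(G). \tag{4}$$

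*The effect of selecting $u$.* Let $h,g$ be test functions on $U\cup U'$, with $g$ defined by $\chi$ and $Y$. Put

$$\bar g(B)=\chi(|B|)\,\omega(Y)\,q(B).$$

Then $h$, $g$ and $\bar g$ are double test functions, and $g\le\bar g$ by (2).

The set $U'$ is the whole subtree at $u'$, while $U$ consists of $u$ and the whole subtrees at some of its other children. So every edge of $T$ leaving $U$ or $U'$ is incident with $u$. If $u\in B$, the sets $U-B$, $U'-B$ and $Y$ are therefore pairwise $T$-separated, and $g(B)=\bar g(B)$.

Since $q$ is nondecreasing and $\chi$ is admissible, $\bar g(B)\le K\bar g(B\cup\{u\})=Kg(B\cup\{u\})$ for every $B$. Hence

$$\mu(\bar g)\le\frac K{p_u}\sum_{B\ni u}\mu(B)g(B)\le\frac Kp\,\mu(g). \tag{5}$$

*The draws.* Condition on $m,m'$. Both $h$ and $g$ vanish where $q$ does, so $m''(h)$ and $m''(g)$ have means $\tilde m(h)$ and $\tilde m(g)$. The draws are independent and their contributions are nonnegative. So the covariance of $m''(h)$ and $m''(g)$ is at most

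$$\sum_j\frac{M_j}N\sum_{|B|=j,\ q(B)>0}\tilde m(B)h(B)\frac{g(B)}{q(B)}
\ \le\ \frac1N\sum_jM_j\chi(j)\omega(Y)\sum_{|B|=j}\tilde m(B)h(B).$$

As $\sum_jM_j\chi(j)\omega(Y)=\tilde m(\bar g)$, this is at most $\tilde m(\bar g)\tilde m(h)/N$. Taking expectations and using (4) and (5),

$$\mathbf E[m''(h)m''(g)]\le\gamma\gamma'\mu(h)\Big(\mu(g)+\frac{\mu(\bar g)}N\Big)\le\gamma\gamma'\Big(1+\frac K{pN}\Big)\mu(h)\mu(g).\qquad∎$$

**Lemma 15.** *Algorithm CountTransversal runs in time $\mathrm{poly}(n,K,1/p,1/\eta)$. Its output satisfies $\mathbf E\hat Z=Z$ and $\operatorname{Var}\hat Z\le\eta^2Z^2$, and $\hat R$ is an $\eta$-sample from $\pi$.*

**Proof.** The initial functions are 1-good. By Lemma 14, the final one is $\gamma$-good with

$$\gamma=(1+K/(pN))^{n-1}\le e^{\eta^2/2}\le1+\eta^2 .$$

Since $h_0$ is a test function, the claims about $\hat Z$ follow.

For a family $\mathcal B\subseteq2^V$, let $P=\Pr[\hat R\in\mathcal B\mid m]$. Then $P\hat Z=\sum_{R\in\mathcal B}m(R)h_0(R)$, which has expectation $Z\pi(\mathcal B)$. Therefore

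$$|\Pr[\hat R\in\mathcal B]-\pi(\mathcal B)|=|\mathbf E[P(1-\hat Z/Z)]|\le\mathbf E|1-\hat Z/Z|\le\eta .$$

Each stored function has support of size at most $(n+1)N$, which gives the time bound. ∎

The stored numbers have polynomial length. Indeed, let $D$ be the product of $N$, the denominators of the $p_v$, and the numerators and denominators of the nonzero oracle answers. By induction, the values stored for $U$ have a common denominator $D^{O(|U|)}$ and sum to at most $D^{O(|U|)}$.

### 5.2 Counting with an unknown tree

**Theorem 16.** *Let $\omega$ be a rational-valued tree weight given only by an oracle, and let $Z$ and $\pi$ be defined by (3). An $\varepsilon$-estimate of $Z$ and an $\varepsilon$-sample from $\pi$ can be obtained in time $\mathrm{poly}(n,K,1/p,1/\varepsilon)$.*

**Proof.** Put $\eta=\varepsilon/10$. For a tree $S$, define $Z_S$ and $\pi_S$ by using $\omega_S$ in (3). Let $\theta(S)$ be the $\pi_S$-probability that $V-R$ is a witness against $S$.

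Since $\omega\le\omega_S$, with equality except at witnesses,

$$(1-\theta(S))Z_S\le Z\le Z_S .$$

Also $\pi(R)\ge\pi_S(R)$ unless $V-R$ is a witness. So the distance between $\pi$ and $\pi_S$ is at most $\theta(S)$.

For the tree $S$ proposed in Lemma 13, run CountTransversal on $(S,\omega_S)$ independently $\lceil\eta^{-1}\ln(n^2/\eta)\rceil$ times. If some $V-\hat R$ is a witness, replace $S$ and repeat. Otherwise accept $S$, and return the output of one further run.

If $\theta(S)>2\eta$, each run finds a witness with probability at least $\eta$, so $S$ is accepted with probability at most $\eta/n^2$. At most $n^2$ trees are proposed. Thus, with probability at least $1-\eta$, the accepted tree has $\theta(S)\le2\eta$. It follows that the returned set is a $4\eta$-sample from $\pi$.

By Chebyshev's inequality, $|\hat Z-Z_S|\le3\eta Z_S$ with probability at least $8/9$. So with probability at least $1-\eta-1/9>3/4$,

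$$(1-3\eta)Z\le\hat Z\le\frac{1+3\eta}{1-2\eta}Z\le(1+\varepsilon)Z.\qquad∎$$

**Proof of Theorem 3.** Use the weight of Lemma 9(i). Part (a) is Theorem 16 with $\psi\equiv1$ and $K=1$.

For (b), take $p_v=1/2$ and $K=2(n+1)^{2b}$, with $b$ as in Lemma 11. The function $\psi_k$ equal to $K^{-j}$ for $j\ge k$ and to 0 for $j<k$ is admissible. So Theorem 16 estimates

$$Z_k=\sum_{j\ge k}a_jK^{-j},$$

which is $2^n$ times the sum (3). It likewise estimates $Z_{k+1}$, where $Z_{n+1}=0$.

By Lemma 11, each term of $Z_k$ is at most half the preceding one. Hence

$$a_kK^{-k}=Z_k-Z_{k+1},\qquad Z_k+Z_{k+1}\le3a_kK^{-k}.$$

Estimating both sums with relative error $\varepsilon/3$ and confidence $7/8$ gives an $\varepsilon$-estimate of $a_k$.

Under the distribution for $\psi_k$, a set has size $k$ with probability at least $1/2$. Given this event, it is uniform among the transversals of size $k$. Take $t=\lceil\log_2(2/\varepsilon)\rceil$ independent $\frac{\varepsilon}{2t}$-samples, and return the first of size $k$, or an arbitrary set if there is none. The total error is at most $\varepsilon$. ∎

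### 5.3 Computing near-optimal locations

Let $S$ be a rooted tree on $V$. For a connected set $C$, let $\Gamma(C)$ be the set of vertices outside $C$ whose parent is in $C$. For an integer $\ell\ge1$, call $R$ *narrow* if $|\Gamma(C)|\le\ell$ for every component $C$ of $S-R$.

**Lemma 17.** *Every set $R^*$ is contained in a narrow set of size at most $(1+1/\ell)|R^*|$.*

**Proof.** Start with $R=R^*$ and scan the vertices, children before parents. A vertex $v\notin R$ *sees* a descendant $w\in R$ if no other element of $R$ lies between them. Add $v$ to $R$ if it sees more than $\ell$ elements.

The final set is narrow, because the top vertex of a component $C$ saw exactly $\Gamma(C)$ when it was scanned. Each element of the final set was seen by at most one added vertex. So the number $t$ of added vertices satisfies $(\ell+1)t\le|R^*|+t$. ∎

**Theorem 18.** *Let $\Phi$ be a tree penalty with values in $\mathbb Q_+\cup\{\infty\}$, given only by an oracle, and let $c:V\to[0,\rho]$ be rational. For integers $\ell\ge1$ and $k\ge0$, we can find in time $n^{\ell+O(1)}$ a set $R$ with $|R|\le(1+1/\ell)k$ such that*

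$$c(R)+\Phi(V-R)\le c(R^*)+\Phi(V-R^*)+\rho|R^*|/\ell\quad\text{whenever }|R^*|\le k. \tag{6}$$

**Proof.** First suppose that $\Phi$ is an $S$-penalty for a known rooted tree $S$. Since $\Phi$ is nondecreasing, Lemma 17 shows that it suffices to find a best narrow set of each size.

Let $D(v)$ be the subtree at $v$. Let $F(v,j)$ be the minimum of $c(A)+\Phi(D(v)-A)$ over sets $A\subseteq D(v)$ of size $j$ that are narrow in $D(v)$. Define $F_1$ and $F_0$ in the same way, with the extra conditions $v\in A$ and $v\notin A$ respectively. Then $F=\min\{F_0,F_1\}$, and additivity over components gives

$$
\begin{aligned}
F_1(v,j)&=c(v)+\min\Big\{\sum_{w\text{ child of }v}F(w,j_w)\ \Big|\ \sum_wj_w=j-1\Big\},\\
F_0(v,j)&=\min_C\ \min\Big\{\Phi(C)+\sum_{w\in\Gamma(C)}F_1(w,j_w)\ \Big|\ \sum_wj_w=j\Big\}.
\end{aligned}
$$

Here $C$ ranges over connected sets with top vertex $v$ and $|\Gamma(C)|\le\ell$. Since $C=D(v)-\bigcup_{w\in\Gamma(C)}D(w)$, there are at most $n^\ell$ of them. Each minimum over $(j_w)$ is computed in polynomial time by treating one $w$ at a time.

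If the tree is unknown, apply this algorithm to the tree $S$ proposed in Lemma 13 and to the $S$-penalty $\Phi_S(X)=\sum_C\Phi(C)$, where $C$ runs over the components of $S[X]$. If the output has $\Phi(V-R)>\Phi_S(V-R)$, then $V-R$ is a witness, and we replace $S$ and repeat. Otherwise the two values agree. Since $\Phi_S\le\Phi$, inequality (6) for $\Phi_S$ then implies (6) for $\Phi$. ∎

**Proof of Theorem 4.** We apply Theorem 18 to the penalties given by Lemma 9.

For (b), take $c=0$, $\rho=0$ and $\ell=\lceil1/\varepsilon\rceil$.

For (c), take $k=n$ and $\ell=\lceil\rho/\varepsilon\rceil$. Then $\rho|R^*|/\ell\le\varepsilon c(R^*)$. For transversals, use the penalty with values $0$ and $\infty$ corresponding to Lemma 9(i).

For (a), put $\ell=\lceil40/\varepsilon\rceil$. If $k\le\ell$, try all sets of size at most $k$. Otherwise let $m=\lceil k/\ell\rceil\le\varepsilon k/20$. Since $\beta$ is nondecreasing, some optimal set has exactly $k$ elements. By Lemma 12, some set of size at most $k-m$ earns at least $1-\varepsilon$ times the optimum.

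Apply (b) with budget $k-m$, accuracy $1/\ell$, and losses $\varphi_v(x)=\beta_v(\infty)-\beta_v(x)$. The output earns at least as much as that set, and its size is at most $(1+1/\ell)(k-m)\le k$. ∎

## 6 Applications

Let $f$ be the cut function of an undirected graph or hypergraph with nonnegative rational capacities. It is posi-modular, and $\lambda(v,R)$ is the maximum flow value between $v$ and $R$.

The source location problem is (1) with $d(X)=\max_{v\in X}r(v)$. The *external network problem* asks for a set $R$ whose contraction makes each pair $u,v$ at least $r(u,v)$-edge-connected. It is (1) with $d(X)=\max\{r(u,v)\mid u\in X,\ v\notin X\}$, where $r$ is symmetric and empty maxima are zero. Both demand functions are modulotone [19], and both feasibility tests reduce to maximum flows.

**Corollary 19.** *For the source location and external network problems in undirected graphs and hypergraphs, Theorem 3 and the minimum-cost transversal statement of Theorem 4(c) hold with each oracle call replaced by a polynomial-time computation. For source location, the same is true of all of Theorem 4, provided the profits and losses are computable in polynomial time.*

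Different choices of profit and loss give the usual location objectives. Let $w_v\ge0$ be the weight of client $v$.

- With $\beta_v(x)=w_v\min\{x,r(v)\}$, Theorem 4(a) is a PTAS for the total bandwidth supplied by $k$ servers.
- If $\beta_v(x)$ is $w_v$ for $x\ge r(v)$ and 0 otherwise, it is a PTAS for the weight of satisfied clients.
- With $\varphi_v(x)=w_v/x$, Theorem 4(b) matches the best total download time of $k$ servers by using $(1+\varepsilon)k$ servers.

The results of Corollary 19 extend to any $f$ that is both posi-modular and submodular, with either form of demand, since the oracles then reduce to submodular function minimization [19]. For a function that is only posi-modular, some oracle beyond its values is necessary, because minimizing it requires exponentially many evaluations [10].

Finally, the minimal deficient sets of the source location problem in a *directed* network with uniform demands form a tree hypergraph [4]. So Theorem 3 and the transversal statement of Theorem 4(c) apply to that problem as well.

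## 7 Concluding Remarks

Given the appropriate oracles, the tree structure of a posi-modular system supports approximate counting, sampling and budgeted optimization, and the tree itself never has to be supplied.

Three questions remain. Our counting algorithms are randomized, and we do not know a deterministic scheme even for source location in graphs. For explicit graphs, Theorems 3 and 6 leave open the slacks that are $o(\tau)$ but exceed every $\tau^{1-\delta}$. Lastly, our reliability model lets servers fail while links stay intact. Link failures change $f$, and with it the tree, so they appear to need a different method.

## References

[1] D. Angluin: Queries and concept learning, *Machine Learning*, **2** (1988), 319–342.

[2] K. Arata, S. Iwata, K. Makino, and S. Fujishige: Locating sources to meet flow demands in undirected networks, *J. Algorithms*, **42** (2002), 54–68.

[3] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros: #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes, *J. ACM*, **68** (2021).

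[4] M. Bárász, J. Becker, and A. Frank: An algorithm for source location in directed graphs, *Operations Research Letters*, **33** (2005), 221–230.

[5] J. Brault-Baron, F. Capelli, and S. Mengel: Understanding model counting for β-acyclic CNF-formulas, *Proc. STACS* (2015).

[6] F. Cérou, P. Del Moral, and A. Guyader: A nonasymptotic theorem for unnormalized Feynman–Kac particle models, *Ann. Inst. H. Poincaré Probab. Statist.*, **47** (2011), 629–649.

[7] M. Dyer, A. Frieze, and M. Jerrum: On counting independent sets in sparse graphs, *SIAM J. Comput.*, **31** (2002), 1527–1541.

[8] W. Feng and H. Guo: An FPRAS for two terminal reliability in directed acyclic graphs, arXiv:2310.00938.

[9] J. van den Heuvel and M. Johnson: Transversals of subtree hypergraphs and the source location problem in digraphs, *CDAM Research Report* LSE-CDAM-2004-10.

[10] T. Ishii and K. Makino: Posimodular function optimization, arXiv:1410.6030.

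[11] M. Jerrum and A. Sinclair: Approximating the permanent, *SIAM J. Comput.*, **18** (1989), 1149–1178.

[12] G. Kortsarz and Z. Nutov: Approximating source location and star survivable network problems, arXiv:1210.4728.

[13] J. Kuntz, F. R. Crucinio, and A. M. Johansen: The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems, arXiv:2110.15782.

[14] F. Lindsten, A. M. Johansen, C. A. Naesseth, B. Kirkpatrick, T. B. Schön, J. A. D. Aston, and A. Bouchard-Côté: Divide-and-conquer with sequential Monte Carlo, *J. Comput. Graph. Statist.*, **26** (2017), 445–458.

[15] N. H. Mustafa and S. Ray: Improved results on geometric hitting set problems, *Discrete Comput. Geom.*, **44** (2010), 883–895.

[16] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher: An analysis of approximations for maximizing submodular set functions I, *Math. Programming*, **14** (1978), 265–294.

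[17] M. Pătraşcu and R. Williams: On the possibility of faster SAT algorithms, *Proc. SODA* (2010), 1065–1075.

[18] M. Sakashita, K. Makino, and S. Fujishige: Minimum cost source location problems with flow requirements, *Algorithmica*, **50** (2008), 555–583.

[19] M. Sakashita, K. Makino, H. Nagamochi, and S. Fujishige: Minimum transversals in posi-modular systems, *SIAM J. Discrete Math.*, **23** (2009), 858–871.

[20] A simple unbiased estimator for #CFG and #DNNF, preprint, arXiv:2612.23540 (2026).
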